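# Arrival Times as Budgets: Equilibrium Uniqueness in First-Price Auctions and Multi-Unit Continuous Pricing for I.I.D. Types with Bounded Density

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller announces a price path for a limited stock. Buyers with private valuations and private arrival times then choose when to buy. Under a falling price, an arrival time caps what a buyer can offer, so the model contains the first-price auction with private budgets of Che and Gale (1998). We ask whether these games have a determinate outcome without the shape conditions under which they have been solved.

**Methodology/results:** Let types be i.i.d. with a bounded joint density on a rectangle. Suppose that buyers have unit demand, discount alike, and do not see the remaining stock. For every continuous price path and any number of units, we prove that there is exactly one symmetric equilibrium. It is obtained from a system of two ordinary differential equations, which remains valid when strategies jump. Under the same assumption on types, the first-price auction with private values and private hard budgets has exactly one equilibrium, even among asymmetric and mixed profiles. This holds for any number of bidders, and also for the pay-as-bid auction of several units. An example with an unbounded density has two equilibria.

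**Managerial implications:** With Poisson demand in this model, the seller can make any continuous cutoff rule the only symmetric equilibrium. For one item, uniform valuations, arrival rate $\lambda$ and seller waiting cost $\beta$, a constant price is optimal among continuous non-increasing schedules if and only if $\beta\ge\lambda/4$.

## 1 Introduction

A buyer who faces an announced price path weighs a later discount against the risk of a stockout. That risk depends on when the other buyers act, and each of them knows two things privately: a valuation and an arrival time. The seller can evaluate a price path only if the resulting game has a predictable outcome. Our question is therefore: *does a price path determine the behavior of buyers with two-dimensional types, and how can that behavior be found?*

Choi, Kwon and Min (2025) study this game with one item, Poisson arrivals and uniform valuations. They consider value-based threshold (VBT) strategies, in which a buyer with valuation $v$ and arrival time $\alpha$ buys at time $\max\{w(v),\alpha\}$. They observe that this form can fail, and they leave the resulting hybrid equilibria open.

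The same obstacle is much older in auction theory. A steadily falling price is a Dutch auction, which is equivalent to a first-price auction (Vickrey 1961). A buyer who arrives at time $\alpha$ cannot bid more than the price $p(\alpha)$, so *an arrival time is a budget*. The VBT form becomes the bid $\min\{b(v),\text{budget}\}$ of Che and Gale (1998), and hybrid equilibria become discontinuous bidding strategies. We treat the two problems together, for i.i.d. types with a bounded joint density.

**A unique equilibrium for every continuous schedule.** Whenever a buyer is willing to buy, all rivals with higher valuations who have arrived have already acted. The game can therefore be solved from low valuations upward. We show that, at any fixed date, two numbers summarize everything that matters about lower valuations. They satisfy a system of two differential equations (Theorem 1). Its right-hand side is discontinuous, but we prove that it has exactly one solution. This gives a unique symmetric equilibrium for every continuous schedule and any number of units, when the remaining stock is unobserved (Theorem 2). The number of buyers may be fixed or random, and valuations may be correlated with arrival times.

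**The first-price auction with private budgets.** A separate argument excludes asymmetric equilibria. Hence the first-price auction with i.i.d. value–budget pairs has exactly one equilibrium for every bounded joint density on a rectangle (Theorem 3). No smoothness, full support or monotonicity condition is needed. The conclusion can fail if the density is unbounded near a single point (Proposition 3). As a further application, we solve the seller's problem in the market of Choi, Kwon and Min (Theorem 4).

### 1.1 Related Works

Aviv and Pazgal (2008) and Osadchiy and Vulcano (2010) study threshold equilibria with several units and two price levels. In a two-period model, Correa, Montoya and Thraves (2016) show that equilibrium is unique with one unit and need not be unique with more. For continuous paths and one item, Briceño-Arias, Correa and Perlroth (2017) prove existence with two valuations. Choi, Kwon and Min (2025) derive a differential equation for VBT equilibria and apply it to constant and linear schedules. That equation is a special case of our system.

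Board and Skrzypacz (2016) and Gershkov, Moldovanu and Strack (2018) work in the opposite direction. They find an optimal cutoff rule and then payments that support it. Our Proposition 2 uses that construction, and Theorem 4(ii) adapts the Board–Skrzypacz solution to a linear waiting cost. What we add there is that the supporting prices admit no other symmetric equilibrium.

Without budgets, uniqueness in first-price auctions is established by Maskin and Riley (2003), Lebrun (2006) and Chawla and Hartline (2013), among others. From the last paper we take the idea of comparing two bidders who face the same remaining competition.

With private budgets, Che and Gale (1998) obtain a unique symmetric equilibrium under a monotonicity condition on the type distribution. Kotowski (2020) gives sufficient conditions for existence with two bidders and interdependent values. He shows that strategies in his model can jump and that symmetric equilibria can be multiple. Bobkova (2020) proves uniqueness of bid distributions for two bidders with commonly known values. We know of no earlier uniqueness theorem or construction for a general joint density of private values and budgets.

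### 1.2 Paper Organization

Section 2 gives the model, and Section 3 characterizes its equilibrium. Section 4 treats the auction and the seller's problem. Section 5 concludes. Appendix A contains the proofs.

## 2 Problem Setup

### 2.1 The Market Model

A seller offers $k\ge1$ identical units during $\mathcal T=[0,T]$. She commits to a continuous schedule $p:\mathcal T\to[0,\infty)$, which need not be monotone.

Each buyer wants one unit and has a private type $(v,\alpha)\in[0,1]\times\mathcal T$. Types are independent across buyers. Their common law $\mu$ has a density $f\le\bar f<\infty$.

A buyer faces $N$ rivals, where $N$ is independent of the types, $L:=\mathbb E[N]<\infty$, and $\mathbb P(N\ge k)>0$. Poisson arrivals correspond to a Poisson $N$, and a market with $n>k$ buyers corresponds to $N=n-1$.

Purchase requests are served in order of time until the stock runs out. Ties are broken uniformly at random. Buyers observe neither their rivals nor the remaining stock. They may learn of a stockout, since no decision matters after one.

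### 2.2 Buyer's Decision Problem

A buyer chooses a target time $\tau\in[\alpha,T]\cup\{\infty\}$, where $\infty$ means no request. If served, he receives $\delta(\tau)(v-p(\tau))$, and otherwise he receives zero. The common discount function $\delta:\mathcal T\to(0,1]$ is continuous and non-increasing.

Strategies may be mixed. A profile is an *equilibrium* if almost every type of each buyer chooses an optimal time with probability one. We identify strategies that agree for almost every type.

If each rival has made a request with probability $m$, a unit remains with probability
$$
W(m)=\mathbb P\big(\mathrm{Binomial}(N,m)\le k-1\big).
$$
The function $W$ is strictly decreasing and $L$-Lipschitz on $[0,1]$, and it is positive on $[0,1)$.

### 2.3 Seller's Decision Problem

The *baseline market* is that of Choi, Kwon and Min: $k=1$, $\delta\equiv1$, $\mu$ is uniform, and $N$ is Poisson with mean $\lambda T$. Let $\tau^*$ be the sale time. Given a waiting cost $\beta\ge0$, the seller chooses a continuous non-increasing schedule to maximize
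$$
U^s=\mathbb E\big[p(\tau^*)\,\mathbb I\{\tau^*<\infty\}\big]-\beta\,\mathbb E\big[\min\{\tau^*,T\}\big].
$$
This objective is used only in Section 4.2.

## 3 Equilibrium Analysis

Throughout this section the assumptions of Sections 2.1 and 2.2 are in force.

### 3.1 Cutoff Strategies

For a symmetric strategy, let $M(t)=\mathbb P(\tau\le t)$ be the distribution function of one buyer's target time. If $M$ has no atoms, a request at time $t$ is worth $(v-p(t))S(t)$, where
$$
S(t)=\delta(t)W(M(t)),\qquad S(\infty)=0. \tag{1}
$$
Define the buyer's utility and the set of times at which he is willing to buy:
$$
\begin{aligned}
U(v,t)&=\max\Big\{0,\ \max_{s\in[t,T]}(v-p(s))S(s)\Big\},\\
K(v)&=\{t\in\mathcal T:\ p(t)\le v,\ (v-p(t))S(t)=U(v,t)\}.
\end{aligned} \tag{2}
$$
His first such time after arrival is
$$
\sigma(v,\alpha)=\min\big((K(v)\cap[\alpha,T])\cup\{\infty\}\big). \tag{3}
$$

**Proposition 1 (Cutoff form).** In every symmetric equilibrium, $M$ has no atoms in $\mathcal T$, the sets $K(v)$ are closed and grow with $v$, and $\tau=\sigma(v,\alpha)$ almost surely.

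Thus a buyer acts as soon as his valuation is at least the cutoff $x(t)=\inf\{v:t\in K(v)\}$. VBT strategies correspond to non-increasing cutoffs. In general $K(v)$ has gaps, and a buyer who arrives in a gap waits until it ends.

### 3.2 Necessary Conditions

Fix a date $t$. We follow the gap around $t$ as the valuation rises, using two state variables:

- $u(v)$ is the utility of a buyer with valuation $v$ who arrives at $t$.
- $z(v)$ is the probability that a buyer has valuation at most $v$ and has made a request by $t$.

Let $B(v,s)=\mu\big((v,1]\times[0,s]\big)$ be the probability of having a higher valuation and arriving by $s$. For numbers $u\ge0$ and $0\le z\le 1-B(v,T)$, define
$$
\begin{aligned}
R(s;v,z)&=\delta(s)\,W\big(B(v,s)+z\big),\qquad R(\infty;v,z)=0,\\
Z(v,u,z)&=\{s\in\mathcal T:\ p(s)\le v,\ (v-p(s))R(s;v,z)\ge u\}.
\end{aligned}
$$
The points of $Z=Z(v,u,z)$ nearest to $t$ on each side are
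$$
t^-=\max\big(\{0\}\cup(Z\cap[0,t])\big),\qquad t^+=\min\big((Z\cap[t,T])\cup\{\infty\}\big).
$$
They are explicit functions of $(v,u,z)$ and the primitives. Consider the system
$$
u'(v)=R(t^+;v,z),\qquad z'(v)=\int_0^{t^-}f(v,\alpha)\,\mathrm d\alpha,\qquad u(0)=z(0)=0. \tag{$*$}
$$
A *solution* is an absolutely continuous pair $(u,z)$ on $[0,1]$ that satisfies $(*)$ almost everywhere.

**Theorem 1 (Necessary conditions).** In every symmetric equilibrium and for every $t\in\mathcal T$, the two state variables solve $(*)$. Moreover, $\sigma(v,t)=t^+(v)$ and $M(t)=z(1)$.

For $t=0$ we have $z\equiv0$, and only one equation remains. In the baseline market, write $w=t^+$. Where $w$ is interior and $w$ and $p$ are smooth, differentiating $u=(v-p(w))e^{-\lambda w(1-v)}$ recovers the equation of Choi, Kwon and Min. The second variable accounts for lower-valued rivals who bought before the current gap began.

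### 3.3 Existence, Uniqueness and Construction

**Theorem 2 (Existence and uniqueness).** Let types be i.i.d. with bounded density, let $p$ be continuous, and let $k$, $N$ and $\delta$ be as in Section 2. Then $(*)$ has exactly one solution for each $t\in\mathcal T$, and the buyers' game has exactly one symmetric equilibrium.

To construct the equilibrium, solve $(*)$ with $t=\alpha$ and assign the time $t^+(v)$ to type $(v,\alpha)$. No separate check of global optimality is needed.

The points $t^\pm$ can jump as the state changes, so the Picard–Lindelöf theorem does not apply. Our proof shows that an error in the state moves $t^-$ by no more than a proportional shift in $v$ would. Since $t^-$ is monotone in $v$, the accumulated effect of such a shift is small.

**Corollary 1 (VBT form).** Suppose that $p$ is non-increasing and every set $Z(v,u,z)$ is an interval or empty. Then $\sigma(v,\alpha)=\max\{w(v),\alpha\}$ for a non-increasing function $w$. In the baseline market, this holds for every continuous, convex, non-increasing schedule.

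For general schedules, the cutoff can take any continuous shape. Given a continuous $x:\mathcal T\to[0,1]$, let $\sigma_x(v,\alpha)$ be the first time $t\ge\alpha$ with $x(t)\le v$, or $\infty$ if there is none. Let $S$ be given by (1) for this strategy.

**Proposition 2 (Unique implementation).** Suppose that $S(T)>0$, which always holds for Poisson $N$. Let $\pi$ be the measure on $\mathcal T$ with $\pi([t,T])=S(t)$. Then
$$
p(t)=\frac1{S(t)}\int_{[t,T]}\Big(\min_{[t,s]}x\Big)\,\pi(\mathrm ds) \tag{4}
$$
is continuous, and $\sigma_x$ is its only symmetric equilibrium. If $x$ is non-increasing, so is $p$.

## 4 Applications to Two Markets

### 4.1 The First-Price Auction with Private Budgets

There are $n$ unit-demand bidders and $k<n$ units. Each bidder privately knows his value $v\in[0,1]$ and budget $\omega\in[0,\bar\omega]$. The reserve price is $p_0$, with $0\le p_0<\min\{1,\bar\omega\}$. A bidder either abstains or bids in $[p_0,\omega]$. The $k$ highest bids win, ties are broken uniformly, and winners pay their bids. The case $k=1$ is the hard-budget model of Che and Gale.

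This is the game of Section 2 with
$$
T=\bar\omega-p_0,\qquad p(t)=\bar\omega-t,\qquad \alpha=\bar\omega-\omega,\qquad \delta\equiv1,\qquad N=n-1.
$$
Bidders with $\omega<p_0$ cannot bid. We represent them by spreading their mass uniformly over the types $[0,p_0)\times\mathcal T$. Abstaining is always optimal for these types, and $\sigma$ prescribes it.

**Theorem 3 (Uniqueness in the auction).** Suppose that the pairs $(v,\omega)$ are i.i.d. with a bounded joint density on $[0,1]\times[0,\bar\omega]$. Then the auction has exactly one equilibrium among all profiles, including asymmetric and mixed ones. It is symmetric and pure, and bids are non-decreasing in value and budget. A type with $\omega\ge p_0$ bids $\bar\omega-t^+(v)$, where $(*)$ is solved at $t=\bar\omega-\omega$. He abstains if $t^+(v)=\infty$.

To exclude asymmetry, we consider the bids at which bidder 1 is more than $c>1$ times as likely to win as bidder 2. Optimality makes bidder 1 use these bids at least as often as bidder 2. Yet such an advantage requires bidder 2 to use them at least $c$ times as often as bidder 1. Hence neither uses them.

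**Proposition 3 (Boundedness cannot be dropped).** There is a compactly supported density of $(v,\omega)$, bounded outside every neighborhood of one point, for which the auction with two bidders, one unit and no reserve has two symmetric pure equilibria with different revenues.

### 4.2 The Optimal Schedule for an Expiring Item

In the baseline market, a constant price $c<1$ gives the seller
$$
C(c)=\Big(c-\frac{\beta}{\lambda(1-c)}\Big)\big(1-e^{-\lambda T(1-c)}\big),
$$
and $C(1)=-\beta T$. Put $x^*=1-\sqrt{\beta/\lambda}$.

**Theorem 4 (Optimal pricing).** Consider continuous non-increasing schedules in the baseline market, each evaluated at its symmetric equilibrium.

(i) If $\beta\ge\lambda/4$, a constant price that maximizes $C$ on $[0,1]$ is optimal.

(ii) If $\beta<\lambda/4$, the supremum of $U^s$ is
$$
1-2\sqrt{\beta/\lambda}-\frac{2}{\lambda T}\Big(e^{-T\sqrt{\lambda\beta}}-e^{-\lambda T/2}\Big),
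$$
and it is not attained. It is approached as $\varepsilon\downarrow0$ by the schedules (4) whose cutoff equals $x^*$ until $T-\varepsilon$ and then falls linearly to $1/2$.

A sufficiently time-sensitive seller therefore gains nothing from markdowns. This corrects one recommendation of Choi, Kwon and Min. Their numerical study favors a linear discount at $(\lambda,\beta)=(10,2.5)$ and $(20,5)$, and both points fall under part (i). Part (ii) supports their advice that a patient seller should finish with a sharp price drop.

## 5 Conclusion

For i.i.d. types with a bounded density, a continuous price path determines a single symmetric equilibrium, whatever the size of the unobserved stock. The same two equations give the only equilibrium of the first-price auction with private values and private hard budgets.

Our analysis does not cover price jumps, observable inventory, private discount rates, or bidders drawn from different distributions. We also solve the seller's problem only in the baseline market. With several units, Proposition 2 allows her to search over cutoff rules, but the best rule remains to be found.

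## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Lemma 1.** Let $S$ be any continuous, non-negative, non-increasing function on $\mathcal T$, with $S(\infty)=0$. Define $U$, $K$ and $\sigma$ by (2) and (3).

(a) The sets $K(v)$ are closed and grow with $v$, and $\sigma(v,\alpha)$ is optimal for type $(v,\alpha)$.

(b) For each $\alpha$ and all but countably many $v$, every optimal time $\tau$ satisfies $S(\tau)=\partial_vU(v,\alpha)$.

*Proof.* Closedness follows from continuity. Raising $v$ by $h$ changes the advantage of a time $t$ over a later time $s$ by $h(S(t)-S(s))\ge0$, so $K(v)$ grows with $v$.

If $U(v,\alpha)>0$, any optimal $\tau$ lies in $K(v)$. Then $\sigma\le\tau$, and the payoff $U(v,\sigma)$ at $\sigma$ is at least the payoff at $\tau$. If $U(v,\alpha)=0$, then $\sigma$ is optimal because its payoff is non-negative.

Finally, $U(\cdot,\alpha)$ is convex, and $S(\tau)$ is a subgradient for each optimal $\tau$. This gives (b). ∎

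Suppose that a symmetric equilibrium has an atom at $t\in\mathcal T$. A request at $t$ is served with positive probability, since it may be first. That probability is strictly below $W(M(t-))$, since $k$ or more rivals may all choose $t$ and precede it in the tie.

Almost every type that chooses $t$ has $\alpha<t$ and $v\ne p(t)$, and hence $v>p(t)$. A request just before $t$ is served with probability at least $W(M(t-))$. By continuity of $p$ and $\delta$, it is strictly better. So there are no atoms, and Lemma 1 applies to (1). In particular, $S(\tau)=S(\sigma)$ almost surely.

If $\mathbb P(\tau=\infty)>0$, then $S>0$ on $\mathcal T$, so $\sigma=\infty$ almost surely on $\{\tau=\infty\}$.

On $\{\tau<\infty\}$, almost surely $M(\tau)<1$ and $\tau$ lies in no nondegenerate closed interval on which $M$ is constant. Then $S(\tau)>0$, so optimality gives $\tau\in K(v)$ and $\sigma\le\tau$. If $\sigma<\tau$, we would have $M(\sigma)<M(\tau)$ and $S(\sigma)>S(\tau)$. Hence $\tau=\sigma$ almost surely. ∎

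### A.2 Proof of Theorem 1

Fix $t$. Put $a(v)=\max(\{0\}\cup(K(v)\cap[0,t]))$ and $b(v)=\sigma(v,t)$. A type $(v,\alpha)$ with $\alpha>0$ has $\sigma(v,\alpha)\le t$ exactly when $\alpha\le a(v)$. Together with Lemma 1(b), this gives, almost everywhere,
$$
z'(v)=\int_0^{a(v)}f(v,\alpha)\,\mathrm d\alpha,\qquad u'(v)=S(b(v)). \tag{5}
$$
Also $u(0)=z(0)=0$ and $z(1)=M(t)$.

Fix $v$, let $I=[a(v),b(v)]\cap\mathcal T$, and take $s\in I$. Buyers with valuations at most $v$ make requests only in $K(v)$, which does not meet $(a(v),b(v))$. As there are no atoms, their contribution to $M(s)$ is $z(v)$.

Buyers with higher valuations contribute at most $B(v,s)$. If $s\in K(v)$, they contribute exactly that amount, because all of them are willing to buy at $s$. Therefore
$$
S(s)\ge R(s;v,z(v))\ \text{ on } I,\quad\text{with equality on } I\cap K(v). \tag{6}
$$

Next, $U(v,s)=u(v)$ on $I$. Indeed, $\sigma(v,s)=b(v)$ for $s\in I$ with $s>a(v)$, and the left endpoint follows by continuity. If $I$ is a single point, that point is $t$.

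Now (6) shows that $I\cap K(v)\subseteq Z(v,u(v),z(v))$. Conversely, if $s\in I$ belongs to this set $Z$, then $p(s)\le v$ and
$$
(v-p(s))S(s)\ge(v-p(s))R(s;v,z(v))\ge U(v,s),
$$
so $s\in K(v)$. The two sets thus agree on $I$, which gives $t^-=a$ and $t^+=b$. Substituting (6) into (5) gives $(*)$. ∎

### A.3 Proof of Theorem 2

Steps 1–3 show that $(*)$ has at most one solution for fixed $t$. Along a solution, write
$$
R_v(s)=R(s;v,z(v)),\qquad \Phi(v,s)=(v-p(s))R_v(s)-u(v),
$$
and $Z(v)=\{s:p(s)\le v,\ \Phi(v,s)\ge0\}$. The function $R_v(s)$ is continuous on $[0,1]\times\mathcal T$, Lipschitz in $v$, and non-increasing in $s$.

**Step 1: $t^-$ is non-decreasing and right-continuous in $v$.** Suppose that $s\le t$, that $p(s)\le v$, and that $t^-\le s$ throughout $[v,v']$. For almost every $y$ in this interval,
$$
\frac{\mathrm d}{\mathrm dy}\big(B(y,s)+z(y)\big)=-\int_{t^-(y)}^sf(y,\alpha)\,\mathrm d\alpha\le0 .
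$$
So $R_y(s)$ is non-decreasing in $y$ there. Also $u'(y)\le R_y(t)$, since $t^+\ge t$. Hence
$$
\Phi(v',s)\ge\Phi(v,s)+\int_v^{v'}\big(R_y(s)-R_y(t)\big)\,\mathrm dy, \tag{7}
$$
and the integrand is non-negative.

The map $v\mapsto Z(v)$ has a closed graph, so $t^-$ is upper semicontinuous. Suppose that $v<v'$ and $t^-(v)>t^-(v')$. Let $y$ maximize $t^-$ on $[v,v']$, and put $s=t^-(y)>0$. Then $s\in Z(y)$, and (7) on $[y,v']$ gives $s\in Z(v')$. This contradicts $t^-(v')<s$. Thus $t^-$ is non-decreasing, and upper semicontinuity makes it right-continuous.

**Step 2: the error in $z$ controls the error in $u$.** Take two solutions, indexed by $i=1,2$, and let $e(v)=\max_{[0,v]}|z_1-z_2|$. Fix $\bar v$ and put $\varepsilon=Le(\bar v)$. For $v\le\bar v$ we have $|R^1_v-R^2_v|\le\varepsilon$.

Suppose that $u_1(v)-u_2(v)>\varepsilon v$. Every $s\in Z_1(v)$ has $0\le v-p(s)\le v$, so
$$
(v-p(s))R^2_v(s)\ge u_1(v)-\varepsilon v>u_2(v).
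$$
Hence $Z_1(v)\subseteq Z_2(v)$ and $t_2^+\le t_1^+$. At almost every such $v$,
$$
u_1'=R^1_v(t_1^+)\le R^1_v(t_2^+)\le u_2'+\varepsilon .
$$
The function $u_1-u_2-\varepsilon v$ starts at zero and has non-positive derivative almost everywhere that it is positive. It is therefore non-positive on $[0,\bar v]$. Exchanging the solutions gives
$$
|u_1(v)-u_2(v)|\le Le(\bar v)\qquad\text{for }v\le\bar v. \tag{8}
$$

**Step 3: the error in $z$ vanishes.** Let $v_0=\max\{v:e(v)=0\}$, and suppose that $v_0<1$. By (8), the two states agree at $v_0$. Write $a_0=t_1^-(v_0)=t_2^-(v_0)$. By Step 1, $a_0\le t_i^-\le t$ on $[v_0,1]$.

If $B(v_0,a_0)=B(v_0,t)$, then $f$ vanishes almost everywhere on $(v_0,1]\times(a_0,t]$. This gives $z_1=z_2$ everywhere, a contradiction. So $B(v_0,a_0)<B(v_0,t)$, and
$$
\kappa:=\tfrac12\big(R_{v_0}(a_0)-R_{v_0}(t)\big)>0 .
$$
For $\bar v>v_0$, put $\bar a=\max_it_i^-(\bar v)$. By continuity of $R^i$ and right-continuity of $t_i^-$, we can choose $\bar v$ so close to $v_0$ that
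$$
2L\bar f(\bar a-a_0)<\kappa
\quad\text{and}\quad
R^i_y(s)-R^i_y(t)\ge\kappa \tag{9}
$$
for $i=1,2$, $y\in[v_0,\bar v]$ and $s\in[a_0,\bar a]$. Set $\Delta=2Le(\bar v)/\kappa>0$. We claim that
$$
t_1^-(v+\Delta)\ge t_2^-(v)\qquad\text{whenever }v_0\le v\le\bar v-\Delta. \tag{10}
$$

Suppose instead that $s:=t_2^-(v)>t_1^-(v+\Delta)$. Then $s>0$, so $s\in Z_2(v)$. By Step 2,
$$
\Phi_1(v,s)\ge\Phi_2(v,s)-2Le(\bar v)\ge-\kappa\Delta .
$$
We have $t_1^-\le s$ on $[v,v+\Delta]$, so (7) and (9) give $\Phi_1(v+\Delta,s)\ge0$. Thus $s\in Z_1(v+\Delta)$, a contradiction. This proves (10).

By (10) and the bound $t_1^-\ge a_0$, we have $t_1^-(y)\ge t_2^-(\max\{y-\Delta,v_0\})$ on $[v_0,\bar v]$. For $v$ in this interval, monotonicity of $t_2^-$ then gives
$$
z_2(v)-z_1(v)\le\bar f\int_{v_0}^{\bar v}\Big(t_2^-(y)-t_2^-(\max\{y-\Delta,v_0\})\Big)\mathrm dy\le\bar f\,\Delta\,(\bar a-a_0).
$$
The same bound holds with the solutions exchanged. By (9),
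$$
e(\bar v)\le\frac{2L\bar f(\bar a-a_0)}{\kappa}\,e(\bar v)<e(\bar v),
$$
which is impossible. Hence $z_1=z_2$, and (8) gives $u_1=u_2$.

By Theorem 1, all symmetric equilibria have the same $M$. By Proposition 1, they coincide.

**Step 4: existence.** We approximate the game and exclude atoms in the limit, in the manner of Athey (2001). Treat $\infty$ as an isolated point.

For $\varepsilon\in(0,1)$, let $\mathcal C$ be the set of non-decreasing $(1/\varepsilon)$-Lipschitz functions from $\mathcal T$ to $[0,1]$. It is convex and compact in the uniform norm. For $M\in\mathcal C$, the function $S(t)=\delta(t)W(M(t))+\varepsilon e^{-t}$ is positive and strictly decreasing. By Lemma 1(b), almost every type has a unique optimal time $\tau$ against $S$. Put $F(s)=\mathbb P(\tau\le s)$ for real $s$, and define
$$
\Psi(M)(t)=\frac1\varepsilon\int_t^{t+\varepsilon}F(s)\,\mathrm ds .
$$
The map $\Psi$ sends $\mathcal C$ into itself. It is continuous by the maximum theorem and dominated convergence. Schauder's theorem gives a fixed point $M_\varepsilon$, with associated $S_\varepsilon$, $\tau_\varepsilon$ and $F_\varepsilon$. These satisfy
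$$
F_\varepsilon(t)\le M_\varepsilon(t)\le F_\varepsilon(t+\varepsilon). \tag{11}
$$

Along a sequence $\varepsilon\downarrow0$, the law of $(v,\alpha,\tau_\varepsilon)$ converges weakly to that of some $(v,\alpha,\tau)$. Its type marginal is $\mu$, and $\tau\ge\alpha$.

Suppose that $\mathbb P(\tau=t)=3m>0$ for some $t\in\mathcal T$. Fix $h>0$. For small $\varepsilon<h$, we have $\mathbb P(|\tau_\varepsilon-t|<h)\ge2m$. Hence a mass of at least $m$ of types satisfies
$$
|\tau_\varepsilon-t|<h\quad\text{and}\quad F_\varepsilon(\tau_\varepsilon)\ge F_\varepsilon(t-h)+m .
$$
At most $3h\bar f$ of this mass arrives after $s=t-2h$. For each remaining type, $s$ is feasible, and (11) gives
$$
S_\varepsilon(s)-S_\varepsilon(\tau_\varepsilon)\ge c:=\delta(T)\min_{0\le y\le1-m}\big(W(y)-W(y+m)\big)>0 .
$$
Let $o_h$ be the oscillation of $p$ on $[t-2h,t+h]\cap\mathcal T$. Comparing $\tau_\varepsilon$ with $\infty$ and with $s$ yields
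$$
0\le c\,(v-p(\tau_\varepsilon))\le\big(p(s)-p(\tau_\varepsilon)\big)S_\varepsilon(s)\le2o_h .
$$
So $|v-p(t)|\le(1+2/c)o_h$ for these types, and
$$
m\le3h\bar f+2\bar fT(1+2/c)\,o_h .
$$
This fails for small $h$. Thus $\tau$ has no atoms in $\mathcal T$.

Let $M$ be the distribution function of $\tau$. Since it is continuous, $F_\varepsilon\to M$ uniformly. By (11), $S_\varepsilon\to S:=\delta W(M)$ uniformly. The loss from choosing $\tau_\varepsilon$ against $S$ therefore tends to zero uniformly. This loss is a continuous function of the type and the time, so $\tau$ is almost surely optimal against $S$.

The conditional law of $\tau$ given the type is thus a symmetric equilibrium. By Theorem 1, it also supplies a solution of $(*)$ for each $t$. ∎

### A.4 Proof of Corollary 1

The set $K(v)$ is empty if $v<p(T)$, and it contains $T$ otherwise. Suppose that some $t\notin K(v)$ has points of $K(v)$ on both sides. By Section A.2, the set $Z(v,u(v),z(v))$ then contains the nearest such points and omits $t$, contrary to the hypothesis. So each nonempty $K(v)$ has the form $[w(v),T]$. Put $w(v)=\infty$ when $K(v)$ is empty.

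In the baseline market,
$$
Z(v,u,z)=\{s:\ v-p(s)-u\,e^{\lambda(1-v)s+\lambda Tz}\ge0\}.
$$
For convex $p$, this is a superlevel set of a concave function. ∎

### A.5 Proof of Proposition 2

If $\sigma_x(v,\alpha)=t$, then $\alpha=t$ or $v=x(t)$. So $M$ has no atoms, $S$ is continuous, and $\pi$ has an atom only at $T$. It follows that $p$ is continuous.

For $t\ge\alpha$, formula (4) gives
$$
(v-p(t))S(t)=\int_{[t,T]}\Big(v-\min_{[t,s]}x\Big)\pi(\mathrm ds)\le\int_{[\alpha,T]}\Big(v-\min_{[\alpha,s]}x\Big)^+\pi(\mathrm ds).
$$
Equality holds at $t=\sigma_x(v,\alpha)$ when this time is finite. When it is infinite, the right side is zero. So $\sigma_x$ is an equilibrium, and Theorem 2 gives uniqueness.

If $x$ is non-increasing, $p(t)$ is the $\pi$-average of $x$ over $[t,T]$, which is non-increasing in $t$. ∎

### A.6 Proof of Theorem 3

By Proposition 1 and Theorems 1 and 2, it suffices to show that every equilibrium of the timing game is symmetric. Fix an equilibrium. Draw one type $(v,\alpha)$ from $\mu$, and let $\tau_i$ be the time that buyer $i$'s strategy assigns to this type. We will show that $\tau_1=\tau_2$ almost surely.

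Let $\nu_i$ be the law of $\tau_i$ restricted to $\mathcal T$, and let $G_i(t)=\mathbb P(\tau_i\ge t)$. Let $\Pi_i(t)$ be the probability that at most $k-1$ rivals of $i$ make requests strictly before $t$.

A request at $t$ is served with probability at most $\Pi_i(t)$, and any earlier request with probability at least $\Pi_i(t)$. Almost surely, $\alpha$ is not an atom of any $\nu_j$. So buyer $i$'s equilibrium utility is almost surely
$$
U_i(v,\alpha)=\max\Big\{0,\sup_{t\in[\alpha,T]}(v-p(t))\Pi_i(t)\Big\},
$$
and it equals $(v-p(\tau_i))\Pi_i(\tau_i)$ whenever it is positive.

**Step 1: almost surely, either all $U_i$ are positive or all $\tau_i$ are infinite.** If $G_j(\infty)>0$ for every $j$, every request is served with positive probability. The two alternatives then correspond to $v>p(T)$ and $v<p(T)$.

Otherwise, let $\bar t=\min_j\operatorname{ess\,sup}\tau_j\le T$. Every request before $\bar t$ is served with positive probability. If some buyer has $\tau_j<\bar t$ almost surely, select him. If none does, then $G_i(\bar t)>0$ for all $i$, so requests at $\bar t$ are also served with positive probability. In that case select any $j$ with $\tau_j\le\bar t$ almost surely.

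In both cases, optimality for buyer $j$ gives $v\ge p(\tau_j)\ge p(\bar t)$ almost surely, and feasibility gives $\alpha\le\bar t$. Since $\mu$ has a density, almost surely $v>p(\bar t)$ and $\alpha<\bar t$. A request just before $\bar t$ then shows that all $U_i$ are positive.

In particular, $G_i(\infty)$ does not depend on $i$.

**Step 2: a bound from optimality.** Fix $c>1$ and let $A=\{t\in\mathcal T:\Pi_1(t)>c\,\Pi_2(t)\}$. If $\tau_2\in A$, then
$$
U_1\ge(v-p(\tau_2))\Pi_1(\tau_2)>cU_2 .
$$
If $U_1>cU_2$, then
$$
(v-p(\tau_1))\Pi_1(\tau_1)>cU_2\ge c\,(v-p(\tau_1))\Pi_2(\tau_1),
$$
so $\tau_1\in A$. Hence
$$
\nu_2(A)\le\mu(U_1>cU_2)\le\nu_1(A). \tag{12}
$$

**Step 3: the reverse bound.** Let $X_t$ count the requests made strictly before $t$ by buyers $3,\dots,n$ in the game. Put $P_0(t)=\mathbb P(X_t\le k-2)$ and $P_1(t)=\mathbb P(X_t=k-1)$. Then
$$
\Pi_1=P_0+P_1G_2,\qquad \Pi_2=P_0+P_1G_1 .
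$$
The set $J=\{P_0+P_1>0\}$ is an interval containing $0$. It contains $A$, and by Step 1 it carries $\nu_1$ and $\nu_2$.

A sum of independent Bernoulli variables increases in the likelihood ratio order when their success probabilities increase (Shaked and Shanthikumar 2007, Section 1.C). That is, for $s<t$ and $i<j$,
$$
\mathbb P(X_s=i)\,\mathbb P(X_t=j)\ge\mathbb P(X_s=j)\,\mathbb P(X_t=i).
$$
So $P_0/P_1\in[0,\infty]$ is non-increasing on $J$.

Define $h=\min\{1,(c-1)P_0/P_1\}$ on $J$. Extend it by $\inf_Jh$ on $\mathcal T\setminus J$, and put $h(\infty)=0$. Then $h$ is non-increasing, and the function
$$
Y=G_2-cG_1-h
$$
is left-continuous on $\mathcal T$. It satisfies $A=J\cap\{Y>0\}$ and, by Step 1, $Y(\infty)\le0$. Moreover,
$$
Y(s)-Y(t)\le(\nu_2-c\nu_1)([s,t))\qquad\text{for }s<t .
$$

Let $\psi$ be convex, continuously differentiable, and zero on $(-\infty,0]$. For a partition $0=t_0<\dots<t_m=T<t_{m+1}=\infty$, convexity gives
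$$
0\le\psi(Y(0))-\psi(Y(\infty))\le\sum_{l=0}^m\psi'(Y(t_l))\,(\nu_2-c\nu_1)([t_l,t_{l+1})).
$$
Let the mesh on $\mathcal T$ tend to zero. Left-continuity and dominated convergence give $\int\psi'(Y)\,\mathrm d(\nu_2-c\nu_1)\ge0$. Letting $\psi'$ increase to the indicator of $(0,\infty)$ yields
$$
\nu_2(A)\ge c\,\nu_1(A). \tag{13}
$$

**Step 4: the strategies agree.** By (12) and (13), $\nu_1(A)=0$, so $U_1\le cU_2$ almost surely. Let $c\downarrow1$ and exchange the buyers. This gives $U_1=U_2$ almost surely.

For fixed $\alpha$, the function $U_i(\cdot,\alpha)$ is convex and Lipschitz, with subgradient $\Pi_i(\tau_i)$ where it is positive. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Since $\mu$ has a density, $\Pi_1(\tau_1)=\Pi_2(\tau_2)>0$ almost surely when the utilities are positive.

Equality of the utilities then gives $p(\tau_1)=p(\tau_2)$, so $\tau_1=\tau_2$. In the remaining case both times are infinite. The same argument applies to every pair of buyers. ∎

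### A.7 Proof of Proposition 3

We use values in $[0,21]$. Dividing values, budgets and bids by $21$ restores the normalization.

**The distribution.** Write $y=v-2\ge0$ and define
$$
u(v)=\frac{v^2}{40}+y^3,\qquad \phi(v)=v-\frac{u(v)}{u'(v)},\qquad \zeta(v)=u'(v)-\frac{\phi(v)}{10}=\frac{y^3+90y^4}{1+y/2+30y^2}.
$$
For small $y$, the function $u$ is convex, and $\phi$ and $\zeta$ are strictly increasing. Also $\phi(2)=1$ and $\zeta(v)=y^3(1+O(y))$.

Take a small $\eta>0$ and put $\varepsilon=\zeta(2+\eta)$. For $v\in[2,2+\eta]$, let $\omega^*(v)$ be the root near $3/2$ of
$$
(v-\omega)\big(\omega-\tfrac{13}{10}+\varepsilon\big)=u(v). \tag{14}
$$
By the implicit function theorem, $\omega^*=3/2+O(\eta)$ and $(\omega^*)'=-1/3+O(\eta)$. There are two groups of types.

- *High types* have total mass $1-\varepsilon$. Their values are uniform on $[20,21]$ and independent of their budgets. The mass with budget at most $b$ is $H(b)=\max\{b/10,\ b-13/10\}$, for $0\le b\le23/10-\varepsilon$.
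- *Low types* have total mass $\varepsilon$. The mass with value at most $v$ is $\zeta(v)$, for $v\in[2,2+\eta]$. Given $v$, the budget is uniform on $[\omega^*(v)-y^4,\omega^*(v)]$.

This law has a density, which is unbounded only near $(2,\omega^*(2))$.

In both equilibria, high types bid their budgets. The bid distribution $G$ is then $H$ plus a continuous non-decreasing function with values in $[0,\varepsilon]$. Its slope is at least $1/10$ on the range of budgets. For $v\ge20$, the payoff $(v-b)G(b)$ is therefore increasing there, so high types are optimizing.

On $[13/9,\,31/20]$, the slope of $G$ is at least $1$, and $v-b>G(b)$ for low types. Their payoff is increasing on this interval. So a low type need only compare his budget with bids of at most $13/9$.

**First equilibrium: low types bid $\phi(v)$.** Here $G(\phi(v))=u'(v)$, so the prescribed bid earns $u(v)$. We check all deviations.

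- A bid $b\le1$ earns $(v-b)b/10\le v^2/40\le u(v)$.
- A bid $\phi(v')$ earns $u(v')+(v-v')u'(v')\le u(v)$, by convexity.
- On $[\phi(2+\eta),13/9]$, the payoff $(v-b)(b/10+\varepsilon)$ is concave. Its slope at the left endpoint is at most the value of $(u-10u'^2)/(10u')$ at $2+\eta$. This is negative, because $u-10u'^2=y^3-3vy^2-90y^4$. So these bids do no better than $\phi(2+\eta)$.
- Bidding the budget earns at most the payoff at $\omega^*(v)$, which is $u(v)$ by (14).

**Second equilibrium: low types bid their budgets.** A bid $b\le13/9$ now earns $(v-b)b/10\le v^2/40$.

Consider a low type $(v,\omega)$. A low rival with value $v'$ outbids him only if $\omega^*(v')>\omega^*(v)-y^4$, which forces $v'<v+4y^4$. By (14), bidding $\omega$ therefore earns at least
$$
(v-\omega)\big(\omega-\tfrac{13}{10}+\varepsilon-\zeta(v+4y^4)\big)=u(v)-(v-\omega)y^3+O(y^4)=\frac{v^2}{40}+\Big(\frac12+O(\eta)\Big)y^3 .
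$$
For small $\eta$, this is at least $v^2/40$.

Low types bid about $1$ in the first equilibrium and about $3/2$ in the second, while other bids are unchanged. Expected revenue is strictly higher in the second. ∎

### A.8 Proof of Theorem 4

Let $Y_t$ be the highest valuation that has arrived by $t$, with $Y_t=0$ if nobody has arrived. The sale time $\tau^*$ is a stopping time for the arrival process. By Proposition 1, the winner has valuation $Y_{\tau^*}$.

By Lemma 1(b), type $(v,\alpha)$ pays $vS(\sigma(v,\alpha))-\int_0^vS(\sigma(y,\alpha))\,\mathrm dy$ in expectation. Integrating over types, as in Myerson (1981), gives
$$
U^s=\mathbb E\big[(2Y_{\tau^*}-1)\,\mathbb I\{\tau^*<\infty\}-\beta(\tau^*\wedge T)\big]. \tag{15}
$$
Let $\rho_c=T\wedge\inf\{t:Y_t>c\}$, and write $\rho=\rho_{x^*}$.

**(i)** Here $x^*\le1/2$. Put $c=\min\{p(T),1\}$. Almost surely, a sale occurs exactly when $Y_T>c$, and $\tau^*\wedge T\ge\rho_c$. The process $2Y_t-1-\beta t$ has drift $\lambda(1-Y_t)^2-\beta$. Applying (15) to both $p$ and the constant price $c$, optional stopping gives
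$$
U^s=C(c)+\mathbb E\int_{\rho_c}^{\tau^*\wedge T}\big(\lambda(1-Y_t)^2-\beta\big)\,\mathrm dt .
$$
If $c\ge x^*$, the integrand is non-positive, so $U^s\le C(c)$.

If $c<x^*$, the integral is largest when its upper limit is $\rho$. Since $2y-1\le0$ for $y\le x^*$,
$$
U^s\le\mathbb E\big[(2Y_\rho-1)\mathbb I\{Y_\rho>c\}-\beta\rho\big]\le\mathbb E\big[(2Y_\rho-1)\mathbb I\{Y_\rho>x^*\}-\beta\rho\big]=C(x^*).
$$
The continuous function $C$ attains its maximum on $[0,1]$, which proves (i).

**(ii)** Here $x^*>1/2$. The process $(2Y_t-1)^+-\beta t$ has drift $\lambda(1-\max\{Y_t,1/2\})^2-\beta$. Almost surely, this is positive before $\rho$ and negative on $(\rho,T]$. By (15) and optional stopping,
$$
U^s\le V:=\mathbb E\big[(2Y_\rho-1)^+-\beta\rho\big].
$$
Separating the events $Y_T>x^*$ and $Y_T\le x^*$ in the revenue term gives
$$
V=(2x^*-1)\big(1-e^{-\lambda T(1-x^*)}\big)+\int_{1/2}^{x^*}(2y-1)\,\lambda Te^{-\lambda T(1-y)}\,\mathrm dy .
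$$
Integration by parts yields the stated value.

Equality $U^s=V$ would require $\tau^*\wedge T=\rho$ almost surely, with a sale whenever $Y_\rho>1/2$. The item would then be sold at exactly $T$ on the event $1/2<Y_T<x^*$, which has positive probability. Proposition 1 excludes this.

Finally, Proposition 2 implements each stated cutoff with a continuous non-increasing schedule. As $\varepsilon\downarrow0$, the random variable in (15) converges almost surely to $(2Y_\rho-1)^+-\beta\rho$. Bounded convergence gives $U^s\to V$. ∎
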